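# Asymptotically sharp lower bounds on the left eigenvector estimate in generalized Nash equilibrium seeking on digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium seeking algorithms on unbalanced digraphs divide agent $i$'s feedback by a running estimate $r_i^i(t)$ of the entry $\xi_i$ of the left eigenvector of the Laplacian. This paper asks how small that divisor can become before it converges. For fixed strongly connected digraphs with $N$ agents and continuous communication, the logarithm of the worst value is determined asymptotically as $\xi_i\to0$, uniformly in $N$. A directed ring attains it. On balanced digraphs the worst value is $\exp(-N/e+O(\sqrt N))$. For fixed $N\geqslant3$ it is determined together with its leading constant. A sufficient condition for positivity under event-triggered broadcasting follows. For a quadratic game with double-integrator agents, the fall of the estimate is shown to cause a transient that is doubly exponential in $N$.

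**Key words:** generalized Nash equilibrium, unbalanced digraphs, left eigenvector estimator, transient bounds, phase-type distributions

## 1. Introduction

On an unbalanced digraph, a consensus protocol weights the agents by the left eigenvector $\xi$ of the Laplacian. A common remedy is to estimate $\xi$ online and to divide each agent's input by its own entry of the estimate. This device is used in distributed optimization [2, 3] and in Nash equilibrium seeking [4, 5]. Cai, Nan and Gao [1] apply it to generalized Nash equilibrium (GNE) seeking with double-integrator agents and event-triggered broadcasts. There the reciprocal $1/r_i^i(t)$ multiplies the inputs of two integrators in a feedback loop. The convergence proof treats the resulting perturbation as bounded, without estimating it.

The size of this gain has received little attention. In discrete time, Liang *et al.* [6] identify the division by small diagonal entries as a source of instability. They assume a bound on the reciprocals, prove one that holds after a mixing time, and avoid the initial phase by repeated gossip. In continuous time, $r_i^i(t)$ is the return probability of a Markov chain, whose oscillations are a classical subject [7, 8]. Bloomfield's inequality [9] gives
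$$r_i^i(t)\geqslant \exp(1-1/\xi_i).$$
It is sharp when the number of states is unrestricted. For a network of given size it can be far from the truth, since $\xi_i$ may itself be exponentially small in $N$. To the author's knowledge, the worst case for $N$ agents has not been determined.

This paper studies that worst case. Put $n=N-1$ and $\theta=1/\xi_i-1$. Unless stated otherwise, the digraph is fixed and strongly connected and communication is continuous. The contributions are as follows.

1. The bound $r_i^i\geqslant(1+\theta/n)^{-n}$ is proved. It holds, and is best possible, when the digraph may switch while keeping the same left eigenvector.

2. For a fixed digraph the exponent is improved to $U+12/\sqrt{\xi_i}$, where $U=\theta/\nu$ and $\nu\ln\nu-\nu+1=\theta/n$. A directed ring falls to $2e^{-U}$ or below. Together with the first bound, this shows that $U$ is the asymptotically correct exponent as $\xi_i\to0$, uniformly in $N$. On balanced digraphs $U=n/e$, whereas Bloomfield's exponent is $n$.

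3. For fixed $N\geqslant3$ and $\xi_i\to0$, the worst value is shown to be asymptotic to $(n^{2n}/n!)\,\xi_i^{\,n}\ln^{n-1}(1/\xi_i)$.

4. Triggering thresholds that keep the estimate positive are given. For one quadratic game on a balanced ring, the algorithm of [1] is shown to amplify a unit initial error doubly exponentially in $N$.

Section 2 formulates the problem. Section 3 proves the bounds, Section 4 gives the example, and Section 5 concludes.

*Notations:* $s_+=\max\{s,0\}$. The vector of ones is $\mathbf 1$, and $\mathbf e_i$ is the $i$th coordinate vector. Inequalities between vectors are entrywise. $\mathbb P$ and $\mathbb E$ denote probability and expectation.

## 2. Problem formulation

The agents $\mathcal I=\{1,\dots,N\}$, $N\geqslant2$, communicate over a weighted digraph, where $a_{ij}>0$ means that $i$ receives from $j$. The Laplacian is defined by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. The algorithm of [1], with the signs of its compact form, is
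$$
\begin{aligned}
\dot x_i&=v_i,& \dot v_i&=-k_iv_i-\nabla_{x_i}J_i(x_i,\eta_i)-A_i^T\lambda_i,\\
\dot\lambda_i&=-\alpha(L\hat\lambda)_i-z_i+(A_ix_i-d_i)/r_i^i,& \dot z_i&=\alpha(L\hat\lambda)_i,\\
\dot\eta_i&=-\beta(L\hat\eta)_i+\tfrac{d}{dt}\phi_i(x_i)/r_i^i,& \dot r_i&=-(L\hat r)_i .
\end{aligned}\tag{1}
$$
Here $x_i$ is the strategy, $\lambda_i$ the multiplier, $\eta_i$ the estimate of the aggregate, and $r_i=\mathrm{col}(r_i^1,\dots,r_i^N)$. Hats denote the latest broadcast values. We take $r_i(0)=\mathbf e_i$. This is the initial condition used in the proof of [1, Lemma 3], although zeros and ones are interchanged where it is first stated there.

**Assumption 1** *The digraph is fixed and strongly connected.*

**Assumption 2** *Communication is continuous, so every broadcast value equals the current value.*

Under Assumption 1 there is a unique $\xi>0$ with $\xi^TL=0$ and $\xi^T\mathbf 1=1$. The digraph is balanced if $\xi=\mathbf 1/N$. Fix an agent $i$ and write
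$$y_j(t)=r_j^i(t),\qquad p(t)=r_i^i(t),\qquad n=N-1,\qquad \theta=1/\xi_i-1 .$$
Under Assumption 2, $y(t)=e^{-Lt}\mathbf e_i$ and $p(t)\to\xi_i$. Thus $p$ is the return probability of the Markov chain that jumps from $j$ to $k$ at rate $a_{jk}$.

**Definition 1** *The worst value $m_n(\theta)$ is the infimum of $p(t)$ over $t\geqslant0$ and over all networks of $n+1$ agents that satisfy Assumptions 1 and 2 and have $\xi_i=1/(1+\theta)$.*

For $s\geqslant0$, let $\nu(s)\geqslant1$ solve $\nu\ln\nu-\nu+1=s$. Define
$$\varphi(s)=\frac{s}{\nu(s)}=\ln\nu-1+\frac1\nu,\qquad U=U_n(\theta)=n\,\varphi(\theta/n).\tag{2}$$
Since $\nu(1)=e$, we have $U_n(n)=n/e$.

**Lemma 1** *The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi'\leqslant1$. Moreover, $\varphi(s)^2\leqslant\ln^2\nu(s)\leqslant2s$.*

**Proof.** With $w=\ln\nu$, differentiation gives $\varphi'=e^{-w}\int_0^1e^{-wt}dt$. This is positive and decreases from $1$. Also $0\leqslant\varphi\leqslant w$ and $s=\int_0^wte^tdt\geqslant w^2/2$. $\square$

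Let $D=\mathcal I\setminus\{i\}$, and let $L_D$ be the corresponding principal submatrix of $L$. It is invertible, and $e^{-L_Dt}\geqslant0$. Put $b=\mathrm{col}(a_{ji})_{j\in D}=L_D\mathbf 1$ and
$$\pi(s)=[a_{ij}]_{j\in D}\,e^{-L_Ds},\qquad Q(s)=\pi(s)\mathbf 1,\qquad f(s)=-Q'(s)=\pi(s)b.$$Then $Q(s)>0$ is the rate, per unit of time spent at $i$, of excursions from $i$ longer than $s$. Define also
$$M(t)=\int_0^tsf(s)\,ds,\qquad K(t)=\int_0^tQ(s)\,ds=tQ(t)+M(t).$$
The mean hitting times of $i$ are $h_i=0$ and $h_D=L_D^{-1}\mathbf 1>0$. They satisfy $(Lh)_j=1$ for $j\in D$. The following identities are standard in renewal theory [7].

**Lemma 2** *Under Assumptions 1 and 2, $K(\infty)=M(\infty)=\theta$ and $\pi(s)h_D\leqslant\theta$. For $0\leqslant s\leqslant t$,*
$$\dot p(t)=\int_0^sf(u)\big(p(t-u)-p(t)\big)du+\pi(s)y_D(t-s)-Q(s)p(t),\tag{3}$$
$$p(t)+\int_0^tQ(t-u)p(u)\,du=1.\tag{4}$$

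**Proof.** The relation $\xi^TL=0$ gives $\xi_D^TL_D=\xi_i\pi(0)$, so $\pi(0)h_D=\theta$. Since $\pi(s)h_D=\int_s^\infty Q$ and $Q$ decays exponentially, the first claims follow.

Next, $\dot p=\pi(0)y_D-Q(0)p$ and $\dot y_D=-L_Dy_D+bp$. Solving the latter equation on $[t-s,t]$ gives (3). By (3) with $s=t$ and $y_D(0)=0$, the left side of (4) has zero derivative. It equals $1$ at $t=0$. $\square$

A phase-type variable of order $n$ is the absorption time of a Markov chain started among $n$ transient states. An Erlang variable of order $n$ is a sum of $n$ independent exponential variables with equal means. Two published results are needed, only for Theorem 3.

**Lemma 3** *Let $R$ be a phase-type variable of order $n$ with density $g$.*

*(a) [11] If $G$ is Erlang of order $n$ with the same mean, then $\mathbb E\psi(R)\geqslant\mathbb E\psi(G)$ for every convex $\psi$.*

*(b) [12] The function $g(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$.*

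The objective has three parts: 1) to bound $p$ from below in terms of $N$ and $\xi$; 2) to determine the asymptotics of $m_n(\theta)$; 3) to find the consequences for (1).

## 3. Lower bounds on the left eigenvector estimate

The first bound does not need a fixed digraph.

**Theorem 1** *Suppose that Assumption 2 holds. Let $L(t)$ be a piecewise constant Laplacian, with finitely many switches on bounded intervals, such that $\xi^TL(t)=0$ for one positive probability vector $\xi$. Then*
$$p(t)\geqslant\prod_{j\ne i}\frac{\xi_i}{\xi_i+\xi_j}\geqslant\Big(1+\frac\theta n\Big)^{-n}.\tag{5}$$
*For every $\xi$, the product is the infimum of $p(t)$ over such switching networks, even if each of their digraphs must be strongly connected.*

**Proof.** Let $\gamma_j=\xi_i/(\xi_i+\xi_j)$. For $y\geqslant0$ define the continuous function
$$V(y)=\int_0^{y_i}\prod_{j\ne i:\;y_j\leqslant c}\gamma_j\;dc .$$
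Then $V(y)\leqslant y_i$ and $V(\mathbf e_i)=\prod_{j\neq i}\gamma_j$. It suffices to show that $V(y(t))$ is nondecreasing.

Since $y(t)$ is piecewise analytic, we may work on an interval on which the order of its entries is constant. List the agents by increasing $y_j$, and let $j_1,\dots,j_s$ be those that precede $i$. With $\Gamma_k=\gamma_{j_1}\cdots\gamma_{j_k}$ and $\Gamma_0=1$,
$$V=\sum_{k=1}^s(\Gamma_{k-1}-\Gamma_k)y_{j_k}+\Gamma_sy_i=\frac1{\xi_i}\Big(\sum_{k=1}^s\Gamma_k\xi_{j_k}y_{j_k}+\Gamma_s\xi_iy_i\Big).$$
The coefficients of $\xi_jy_j$ are nonnegative and nonincreasing along the list. Hence $V$ is a nonnegative combination of sums $\sum_{j\in S}\xi_jy_j$ over initial segments $S$. By $\xi^TL=0$,
$$\frac d{dt}\sum_{j\in S}\xi_jy_j=\sum_{j\in S,\,k\notin S}\xi_ja_{jk}y_k-\sum_{j\in S,\,k\notin S}\xi_ka_{kj}y_j .$$
The weights in the two sums have the same total, and every $y_k$ in the first is at least every $y_j$ in the second. So the derivative is nonnegative. This proves the first inequality in (5). The second is the arithmetic–geometric mean inequality.

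For sharpness, take each $j\neq i$ in turn and activate only the weights $a_{ij}=1/\xi_i$ and $a_{ji}=1/\xi_j$ for a long time. Each stage multiplies $y_i$ by a factor arbitrarily close to $\gamma_j$. Adding a small multiple of $I-\mathbf 1\xi^T$ to each Laplacian gives strong connectivity and changes the result arbitrarily little. $\square$

**Remark 1** *Inequality (5) implies Bloomfield's bound $e^{-\theta}$. Successive pairwise averaging is a known extremal strategy in the water transport problem [13], and monotonicity of the sums over initial segments underlies continuous thermomajorization [14]. Theorem 1 adapts these ideas. The main results below show that a fixed digraph cannot fall as far.*

Consider the directed ring in which each agent receives only from the next one. Agent $i$ uses weight $1$, and the other agents use weight $n/\theta$. Then $\xi_i=1/(1+\theta)$. For $\theta=n$ this is the uniform ring, which is balanced.

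**Lemma 4** *On this ring, under Assumption 2, $p(t)\leqslant e^{-t}+e^{-U}$ for $0\leqslant t\leqslant U$. For fixed $n\geqslant2$ and $\theta\to\infty$,*
$$p(n\ln\theta)\leqslant(1+o(1))\frac{n^{2n}}{n!}\,\frac{\ln^{n-1}\theta}{\theta^n}.$$

**Proof.** The length $G$ of an excursion is Erlang of order $n$ with mean $\theta$. If the chain is at $i$ at time $t$, then it has either not left or completed its first excursion. Hence $p(t)\leqslant e^{-t}+\mathbb P(G\leqslant t)$. With $\nu=\nu(\theta/n)=\theta/U$, Chernoff's bound gives
$$\mathbb P(G\leqslant U)\leqslant e^{-n(\ln\nu-1+1/\nu)}=e^{-U}.$$

On $[0,t]$ we have $f\leqslant\bar f:=(n/\theta)^nt^{n-1}/(n-1)!$. By (4), $\int_0^tp\leqslant1/Q(t)$. The equation $\dot p(s)=-p(s)+\int_0^sf(u)p(s-u)du$ therefore gives $p(t)\leqslant e^{-t}+\bar f/Q(t)$. For $t=n\ln\theta$ we have $Q(t)\to1$, and the second claim follows. $\square$

The next lemma says that excursions which have already returned slow down any further fall. Its case $t_1=0$, namely $p\geqslant e^{-K}$, is due to Bloomfield [9].

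**Lemma 5** *Under Assumptions 1 and 2, for all $t,t_1\geqslant0$,*
$$p(t)\geqslant\Big(\min_{[0,t_1]}p\Big)\exp\Big(-\frac{K(t)}{1+M(t_1)}\Big).$$

**Proof.** Let $\mu=M(t_1)$ and $\rho=p\,e^{K/(1+\mu)}$. The claim holds on $[0,t_1]$. If it failed later, the running minimum of $\rho$, which is locally Lipschitz, would have a negative derivative at some $t>t_1$. At that time $\rho(t)=\min_{[0,t]}\rho$ and $\dot\rho(t)<0$.

Since $Q$ is nonincreasing, for $0\leqslant u\leqslant t$ we then have
$$p(t-u)\geqslant p(t)\,e^{(K(t)-K(t-u))/(1+\mu)}\geqslant p(t)\Big(1+\frac{uQ(t)}{1+\mu}\Big).$$
Equation (3) with $s=t$ gives
$$\frac{\dot p(t)}{p(t)}\geqslant Q(t)\Big(\frac{M(t)}{1+\mu}-1\Big)\geqslant-\frac{Q(t)}{1+\mu}.$$
Thus $\dot\rho(t)\geqslant0$, a contradiction. $\square$

The following lemma is the main step. It shows that while $p$ decays, values not much smaller than $p$ spread quickly to agents with large hitting times. The number of agents enters because the hitting times take at most $n$ values.

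**Lemma 6** *Suppose that Assumptions 1 and 2 hold. For $q>0$ put*
$$B=\sqrt{8(1+\theta)},\qquad H=\frac{1+\theta}q,\qquad T_q=\frac{U+1+B}q .$$
*If $p(t)\geqslant Ce^{-qt}$ on $[0,T_q]$ for some $C>0$, then*
$$y_j(T_q)\geqslant\frac C2\,e^{-2B-qT_q}\Big(1-\frac{h_j}H\Big)_+,\qquad j\in D .$$

**Proof.** *Step 1: convex functions of the hitting time.* Let $H_1<\dots<H_m=H$ be the distinct numbers in $\{h_j:j\in D,\ h_j<H\}\cup\{H\}$. Put $c_k=H_{k+1}-H_k$ for $k<m$. Then $m-1\leqslant n$ and $\sum_kqc_k\leqslant1+\theta$.

Define vectors $\psi_k$ by $\psi_k(j)=(H_k-h_j)_+$. Note that $\psi_1=0$ on $D$. Let $j\in D$. If $h_j\leqslant H_k$, then $\psi_k\geqslant H_k\mathbf 1-h$ with equality at $j$, so $-(L\psi_k)_j\geqslant(Lh)_j=1$. Otherwise $\psi_k(j)=0$, so $-(L\psi_k)_j\geqslant0$. No $h_j$ lies strictly between $H_k$ and $H_{k+1}$. Therefore, on $D$,
$$-L\psi_k\geqslant\frac{\psi_{k+1}-\psi_k}{c_k}\quad(k<m),\qquad -L\psi_m\geqslant0.\tag{6}$$

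*Step 2: a subsolution.* Let $Z_t$ start at $1$, jump from $k$ to $k+1$ at rate $1/c_k$, and stop at $m$. Let $\Theta_t\in[0,1]$ be adapted to $Z$, right-continuous and nonincreasing. Put
$$w_j(t)=\frac{Ce^{-B}}H\,\mathbb E\big[\Theta_t\,\psi_{Z_t}(j)\big].$$
Since $\psi_k\geqslant0$, the product rule gives $d(\Theta\psi_Z)\leqslant\Theta_-\,d\psi_Z$. Taking expectations and using (6), we obtain
$$dw_D\leqslant(-L_Dw_D+b\,w_i)\,dt$$
as an inequality of measures, with $w_D(0)=0$.

Suppose that
$$\mathbb E\Theta_t\leqslant e^{B-qt}.\tag{7}$$
Since $\psi_k(i)\leqslant H$, we then have $w_i\leqslant Ce^{-qt}\leqslant p$ on $[0,T_q]$. Multiplying by $e^{-L_D(T_q-t)}\geqslant0$ and integrating gives
$$w_D(T_q)\leqslant\int_0^{T_q}e^{-L_D(T_q-t)}b\,p(t)\,dt=y_D(T_q).$$
Hence it suffices to find $\Theta$ that satisfies (7) and
$$\mathbb E\big[\Theta_{T_q};\,Z_{T_q}=m\big]\geqslant\tfrac12e^{-B-qT_q}.\tag{8}$$

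*Step 3: choice of $\Theta$.* Let $\nu_k=\nu(qc_k)$. Let $\mathbb P'$ be the law under which the rates of $Z$ are $\nu_k/c_k$, and let $S$ be the time at which $Z$ reaches $m$. Define
$$W_t=\int_0^{\min\{t,S\}}\frac{\nu_{Z_u}\ln\nu_{Z_u}}{c_{Z_u}}\,du-\sum_{k<Z_t}\ln\nu_k .$$
This is a $\mathbb P'$-martingale. Since $(\nu_k-1)/c_k=\nu_k\ln\nu_k/c_k-q$, the likelihood ratio up to time $t$ is
$$\frac{d\mathbb P}{d\mathbb P'}=\exp\big(W_t-q\min\{t,S\}\big).$$

Let $\sigma=\inf\{t:W_t>B\}$. Set $\Theta_t=e^{-q(t-S)_+}$ for $t<\sigma$, and $\Theta_t=0$ otherwise. Then $\mathbb E\Theta_t=e^{-qt}\,\mathbb E'[e^{W_t};t<\sigma]$, which proves (7). In the same way,
$$\mathbb E\big[\Theta_{T_q};Z_{T_q}=m\big]\geqslant e^{-B-qT_q}\,\mathbb P'\Big(\sup_t|W_t|\leqslant B,\ S\leqslant T_q\Big).$$

Under $\mathbb P'$ there are independent standard exponential variables $E_k$ such that
$$W_S=\sum_{k<m}(E_k-1)\ln\nu_k,\qquad qS=\sum_{k<m}\varphi(qc_k)E_k .$$
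By Lemma 1, both variances are at most $2(1+\theta)=B^2/4$. The same lemma gives
$$\mathbb E'[qS]\leqslant n\,\varphi\Big(\frac{1+\theta}n\Big)\leqslant U+1 .$$
Doob's inequality yields $\mathbb P'(\sup|W|>B)\leqslant1/4$, and Chebyshev's inequality yields $\mathbb P'(S>T_q)\leqslant1/4$. This proves (8). $\square$

**Theorem 2** *For fixed strongly connected digraphs with continuous communication, and for all $n\geqslant1$ and $\theta>0$,*
$$\exp\big(-U_n(\theta)-12\sqrt{1+\theta}\,\big)\leqslant m_n(\theta)\leqslant2\exp\big(-U_n(\theta)\big).\tag{9}$$
*Moreover,*
$$\lim_{\theta\to\infty}\ \sup_{n\geqslant1}\left|\frac{\ln(1/m_n(\theta))}{U_n(\theta)}-1\right|=0.\tag{10}$$
*Over the balanced digraphs in this class, the infimum of $r_i^i(t)$ is $\exp(-N/e+O(\sqrt N))$.*

**Proof.** The upper bound in (9) is Lemma 4 at $t=U$.

For the lower bound, let $\mu=\sqrt{1+\theta}-1\in(0,\theta)$ and choose $t_1$ with $M(t_1)=\mu$. Let $T$ minimize $p$ on $[0,t_1]$, and put $q=Q(T)$. Since $\dot p(0)<0$, we have $T>0$ and $\dot p(T)\leqslant0$. For $t\leqslant T$,
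$$K(t)-qt\leqslant\int_0^T(Q(u)-q)\,du=M(T)\leqslant\mu .$$
The bound $p\geqslant e^{-K}$ therefore gives $p(t)\geqslant e^{-\mu-qt}$ on $[0,T]$.

We claim that
$$p(T)\geqslant\frac{e^{-\mu-2B-qT_q}}{2(1+\theta)}.\tag{11}$$
This is immediate if $T\leqslant T_q$. Otherwise, use (3) with $t=T$ and $s=T-T_q$. The integral there is nonnegative, so
$$p(T)\geqslant\frac{\pi(s)}{Q(s)}\,y_D(T_q).$$
Under the probability vector $\pi(s)/Q(s)$, the mean of $h_j$ is at most $\theta/Q(s)\leqslant\theta/q$. The mean of $(1-h_j/H)_+$ is thus at least $1/(1+\theta)$. Lemma 6 with $C=e^{-\mu}$ proves (11).

By Lemma 5 and (11), for every $t\geqslant0$,
$$\ln\frac1{p(t)}\leqslant U+(1+\mu)+\frac\theta{1+\mu}+3B+\ln\big(2(1+\theta)\big).$$
The last four terms are at most $1$, $1$, $6\sqrt2$ and $2\sqrt2/e$ times $\sqrt{1+\theta}$. These constants sum to less than $12$, which proves (9).

By concavity, $U_n(\theta)\geqslant\varphi(\theta)\to\infty$. Hence the upper bound in (9) shows that the ratio in (10) is at least $1-o(1)$, uniformly in $n$. For the opposite inequality, fix $\nu_0>1$ and let $\nu=\nu(\theta/n)$.

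- If $\nu\leqslant\nu_0$, then $U\geqslant\theta/\nu_0$. By (9), the ratio is at most $1+12\nu_0\sqrt{1+\theta}/\theta$.
- If $\nu>\nu_0$, Theorem 1 bounds the ratio by $\ln(\nu\ln\nu-\nu+2)/(\ln\nu-1+1/\nu)$, which tends to $1$ as $\nu\to\infty$.

Letting $\theta\to\infty$ and then $\nu_0\to\infty$ proves (10).

A balanced digraph has $\theta=n$ and $U=n/e$. The ring of Lemma 4 is then balanced, so the last claim follows from (9). $\square$

**Remark 2** *Ordering the states by mean hitting time comes from the comparison of phase-type and Erlang distributions [10, 11]. That comparison alone does not give Lemma 6, because it does not say when the short excursions end. The weight $\Theta$ supplies this information. The change of measure with a barrier is a familiar tool for first-birth problems in branching processes, a subject that goes back to work such as [15].*

**Remark 3** *The constant $12$ has not been optimized. On balanced digraphs, (9) improves on (5) only when $N$ exceeds about $1400$. Its role is to identify the exponent: $n\ln2$ for switching balanced digraphs, and $n/e$ for fixed ones.*

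For a fixed number of agents, the ring is optimal including the leading constant.

**Theorem 3** *Consider fixed strongly connected digraphs with continuous communication. For fixed $n=N-1\geqslant2$ and $\theta\to\infty$,*
$$m_n(\theta)=(1+o(1))\,\frac{n^{2n}}{n!}\,\frac{\ln^{n-1}\theta}{\theta^n}.$$

**Proof.** Lemma 4 gives the upper bound. For the lower bound, it suffices to consider a sequence of digraphs with $\theta\to\infty$ and
$$\varepsilon:=\inf_tp(t)=O(\theta^{-n}\ln^{n-1}\theta).$$
Then $\varepsilon\theta\to0$. Eventually $\varepsilon<\xi_i$, so the infimum is attained at some $T>0$ with $\dot p(T)=0$. Put $q=Q(T)$ and $\ell=\int_0^Tp$. Note that $qT\leqslant K(T)\leqslant\theta$.

By Lemma 3(b),
$$f(t)/t^{n-1}\quad\text{and}\quad p(t)/t^n\quad\text{are nonincreasing.}\tag{12}$$
For the first function, $f/Q(0)$ is a phase-type density of order $n$. For the second, absorb the chain from state $i$ at rate $\delta$, apply the lemma with order $N$, divide the density by $\delta$, and let $\delta\to0$.

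*Step 1: the time of the minimum.* Equation (4) at $2T$ and (12) give $1\leqslant q\ell+2^n\varepsilon(1+\theta)$. Hence
$$q\ell\geqslant1-o(1).\tag{13}$$

Excursions longer than $T$ start at rate $q$ per unit of time spent at $i$. With probability at least $e^{-qT}$, none starts before time $T$, and then the chain visits $i$ during $[T,2T]$. The strong Markov property at the first such visit, together with (12), gives
$$\ell e^{-qT}\leqslant\int_T^{3T}p\leqslant2\cdot3^n\varepsilon T.$$
By (13), $qTe^{qT}\geqslant(1-o(1))/(2\cdot3^n\varepsilon)$. Therefore
$$qT\geqslant(1-o(1))\,n\ln\theta.\tag{14}$$

*Step 2: the returning flow.* Equation (3) with $s=t=T$ and (12) give
$$q\varepsilon=\int_0^Tf(T-u)\big(p(u)-\varepsilon\big)du\geqslant f(T)\,\ell',$$
where
$$\ell'=\int_0^T\Big(1-\frac uT\Big)^{n-1}\big(p(u)-\varepsilon\big)du .$$

The density $f(T+\cdot)/q$ belongs to a phase-type variable $R$ of order $n$ with mean at most $\tau:=\theta/q$. Let $G$ be Erlang of order $n$ with mean $\tau$. The function $u\mapsto(s-u)_+$ is convex and nonincreasing. Lemma 3(a) and (12) thus give, for $s>0$,
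$$e^{-ns/\tau}\Big(\frac n\tau\Big)^n\frac{s^{n+1}}{(n+1)!}\leqslant\mathbb E(s-G)_+\leqslant\mathbb E(s-R)_+\leqslant\frac{f(T)}{qT^{n-1}}\,\frac{(T+s)^{n+1}}{n(n+1)} .$$
Take $s=\sqrt{T\tau}$ and put $\omega=\sqrt{qT/\theta}\leqslant1$. Combining these estimates yields
$$\varepsilon\geqslant\frac{n^n}{(n-1)!}\,e^{-(2n+1)\omega}\,(q\ell')\,\frac{(qT)^{n-1}}{\theta^n}.\tag{15}$$

*Step 3: the constant.* By (12), $\int_0^{T/2}p\geqslant2^{-n-1}\ell$. Also $\varepsilon qT\leqslant\varepsilon\theta\to0$. Hence (13) gives $q\ell'\geqslant4^{-n}-o(1)$. Now (15) and the assumed size of $\varepsilon$ imply $qT=O(\ln\theta)$. In particular, $\omega\to0$.

Fix an integer $k\geqslant2$. The Markov property gives $p(T/k)^k\leqslant\varepsilon$. By (12), $p\leqslant k^n\varepsilon^{1/k}$ on $[T/k,T]$, so
$$q\int_{T/k}^Tp\leqslant k^n\varepsilon^{1/k}\,qT\to0.$$
With (13), this gives $q\ell'\geqslant(1-1/k)^{n-1}-o(1)$. Since $k$ is arbitrary, $\liminf q\ell'\geqslant1$. Substituting this and (14) into (15) completes the proof. $\square$

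The triggering rule of [1] keeps every broadcast error below a decaying threshold. The bounds above carry over when the threshold is small enough.

**Corollary 1** *Suppose that Assumption 1 holds and that $\|\hat r_j(t)-r_j(t)\|\leqslant\zeta_1e^{-\zeta_2t}$ for all $j$. Let $\bar d=\max_j\sum_ka_{jk}$, and let $p_*$ be the larger of the lower bounds in (5) and (9).*

*(a) If $\zeta_1/\zeta_2\leqslant p_*/(4\bar d)$, then $r_i^i(t)\geqslant p_*/2$ for all $t$.*

*(b) On the uniform ring with $N\geqslant4$, if $\zeta_1e^{-\zeta_2n/e}\geqslant5e^{-n/e}$, then some error signal obeying the bound makes $r_i^i(n/e)$ negative.*

**Proof.** Let $\delta_j=\hat r_j^i-r_j^i$, and let $p$ denote the error-free estimate. Then
$$r_i^i(t)=p(t)-\int_0^t\mathbf e_i^Te^{-L(t-u)}L\,\delta(u)\,du .$$
The matrix $e^{-Lt}$ is stochastic, so the integral is at most $2\bar d\zeta_1/\zeta_2$ in absolute value. This proves (a).

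For (b), let $U=n/e$. Take $\delta=5e^{-U}\mathbf e_i$ on $[U-1,U]$, with all other errors zero. Then $r_i^i(U)=p(U)-5e^{-U}(1-p(1))$. This is negative, because $p(U)\leqslant2e^{-U}$ and $p(1)\leqslant e^{-1}+1/n!<0.54$. $\square$

**Remark 4** *Part (b) limits any analysis that uses only the size of the errors. It does not assert that the triggering rule produces this particular signal.*

## 4. Example

Consider the uniform ring under Assumption 2. Every agent has
$$r_i^i(t)=e^{-t}\sum_{k\geqslant0}\frac{t^{kN}}{(kN)!}.$$
Table 1 evaluates this formula near its minimum and compares it with the bounds.

Table 1: The estimate on the uniform ring

| $N$ | Bound $e^{-n}$ of [9] | Bound $2^{-n}$ in (5) | Value on the ring | $e^{-n/e}$ | Limit $1/N$ |
|---|---|---|---|---|---|
| 5 | $0.018$ | $0.063$ | $0.148$ at $t=2.7$ | $0.23$ | $0.2$ |
| 21 | $2.1\cdot10^{-9}$ | $9.5\cdot10^{-7}$ | $3.3\cdot10^{-4}$ at $t=8.5$ | $6.4\cdot10^{-4}$ | $0.048$ |
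| 101 | $3.7\cdot10^{-44}$ | $7.9\cdot10^{-31}$ | $4.3\cdot10^{-17}$ at $t=38$ | $1.1\cdot10^{-16}$ | $0.0099$ |

To see the effect on (1), take scalar strategies, $J_i=x_i^2/2$, $\phi_i=0$, $A_i=1$ and $d_i=0$. This game satisfies the assumptions of [1], and its GNE with a common multiplier is $x=0$.

**Theorem 4** *For this game, suppose that Assumptions 1 and 2 hold, that $k_i=\bar k\geqslant2$ for all $i$, and that $\lambda(0)=z(0)=0$. Put $U=n/e$.*

*(a) On the uniform ring with $N\geqslant11$, there is an initial state with $\|(x_i(0),v_i(0))\|=1$ for all $i$ such that*
$$\ln\|(x_i(U),v_i(U))\|\geqslant0.3\,e^{U/3}-\bar kU/2-1 .$$

*(b) On every balanced digraph, let $\bar w=\exp(U/3+4\sqrt N)$. If $\|(x_i(0),v_i(0))\|\leqslant1$ for all $i$, then*
$$\ln\|(x_i(t),v_i(t))\|\leqslant(\bar w+\bar k+1+2\alpha\bar d)\,t+\ln(2\bar w).$$

**Proof.** (a) Identical initial states remain identical, with $z=0$. The common state obeys
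$$\dot x=v,\qquad\dot v=-\bar kv-x-\lambda,\qquad\dot\lambda=x/p .$$
Let $(x,v,\lambda)$ and $(x',v',\lambda')$ be the solutions starting from $(1,0,0)$ and $(0,1,0)$. Put $\Delta_1=xv'-x'v$ and $\Delta_2=\lambda x'-\lambda'x$. Differentiation gives
$$\dot\Delta_1=-\bar k\Delta_1+\Delta_2,\qquad\ddot\Delta_2+\bar k\dot\Delta_2+\Delta_2=\Delta_1/p .$$

Choose $\kappa_1,\kappa_2>0$ with sum $\bar k$ and product $1$. Let $\Delta_3=\dot\Delta_2+\kappa_1\Delta_2$ and $F_j=e^{\bar kt}\Delta_j$. Then
$$\dot F_1=F_2,\qquad\dot F_2=\kappa_2F_2+F_3,\qquad\dot F_3=\kappa_1F_3+F_1/p,$$
with $F(0)=(1,0,0)$. So all $F_j$ are nonnegative and $F_1\geqslant1$.

By Lemma 4, $1/p\geqslant w^3:=e^U/4$ on $[U-1,U]$, and $w\geqslant2$ because $N\geqslant11$. Repeated integration over this interval gives
$$F_1(U)\geqslant\sum_{j\geqslant0}\frac{w^{3j}}{(3j)!}\geqslant\frac{e^w-2}3\geqslant e^{w-2}.$$
Since $|\Delta_1|\leqslant\|(x,v)\|\,\|(x',v')\|$ and $w/2\geqslant0.3e^{U/3}$, one of the two solutions satisfies (a).

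(b) Theorem 2 gives $1/r_i^i\leqslant\bar w^3$. Let $Y$ be the maximum over $i$ of $|x_i|$, $|v_i|/\bar w$, $|\lambda_i|/\bar w^2$ and $|z_i|/\bar w^2$. By (1), each of these quantities changes at rate at most $(\bar w+\bar k+1+2\alpha\bar d)Y$. Since $Y(0)\leqslant1$, Grönwall's inequality proves (b). $\square$

If the estimate is replaced by its limit $1/N$, the loop in (a) has characteristic polynomial $s^3+\bar ks^2+s+N$. It is stable for $\bar k>N$, so the growth is caused by the estimator. Suppose that the gains, weights and time horizon are polynomially bounded in $N$, with horizon at least $n/e$. Then the worst amplification for this game over balanced digraphs is
$$\exp\Big(\exp\Big(\frac N{3e}+O(\sqrt N)\Big)\Big).$$

## 5. Conclusion

The smallest value of the left eigenvector estimate was studied for fixed strongly connected digraphs with continuous communication. Its exponent was determined asymptotically as $\xi_i\to0$, uniformly in the number of agents, and its leading constant was found for each fixed $N\geqslant3$. A directed ring is asymptotically worst in both senses. The bounds give a sufficient triggering condition, and the example shows that the fall of the estimate can dominate the transient of GNE seeking even on a balanced network. Whether the ring is exactly extremal for every $N$ and $\xi_i$ is not settled here.
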